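# Counting the Misses of an LRU Cache under Non-Stationary Traffic and Che's Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work gives a short counting proof of the formula of Ahmed, Traverso, Giaccone, Leonardi and Niccolini for the hit probability of an LRU (Least Recently Used) cache when the popularity of contents changes over time. Like the original result, it holds under Che's approximation, for request volumes with a finite positive mean.

We find that the formula rests on one observation: a content with $n$ requests is absent from the cache when all $n$ avoid a time window, and a request misses when the other $n-1$ do. The proof needs neither Palm calculus, nor the property that Poisson arrivals see time averages, nor the law of the inter-request times. Under the same approximation, it also covers several content classes and arbitrary request counts with a finite positive mean, provided that the request times of each content are i.i.d. given its class.

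## I. Introduction

The traffic that a cache saves depends on how soon its contents are requested again. For LRU this is usually estimated through the approximation of Che et al. [2], anticipated by Fagin [3], in which a content is evicted a fixed time after its latest request. Ahmed et al. [1] carried the approximation over to a growing catalogue whose contents gain and lose popularity. Their main theorem consists of two equations, one for the eviction time and one for the hit probability.

The second equation is the delicate one, because it concerns the cache as seen by an arriving request. In [1], that view is identified with the view of an outside observer, conditionally on the parameters of the content, and contents are then reweighted by their current popularity. Leonardi and Torrisi [4] justify the identification with the Slivnyak–Mecke theorem. Olmos, Graham and Simonian [5] instead derive an integral formula for the gaps between consecutive requests. Both [4] and [5] also study the error of Che's approximation, which is not part of the theorem of [1] and is not addressed here.

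This work shows that these steps can be omitted. We fix the number of requests for a content and leave the requests *unordered*, so that their times are independent. The two equations then come from the generating function of that number and from its derivative, evaluated at the same point.

The ingredients are classical. Describing a Poisson process as a random number of independent points is its textbook construction [7, Ch. 3], and generating functions of cluster sizes are a standard tool for Neyman–Scott processes [8, Sec. 6.3]. In caching, the closest precedent is due to Olmos, Kauffmann, Simonian and Carlinet [6, Sec. V]. They also condition on the number of requests, but then work with the ordered gaps, which they evaluate for a rectangular popularity profile. Our contribution is only the shorter route to the general formula.

## II. LRU under time-varying popularity

We describe the traffic in Sec. II-A and prove the main theorem in Sec. II-B. Its consequences for large and small caches follow in Secs. II-C and II-D.

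### A. The traffic model

The model is that of [1]. Contents enter the catalogue at the points $\tau_m$ of a Poisson process of rate $\gamma>0$ on $[0,\infty)$. Their volumes $V_m\ge0$ are i.i.d. copies of a variable $V$, independent of the entry times. Given these data, the requests for different contents form independent Poisson processes, with intensities $V_m\lambda(t-\tau_m)$. We call $t-\tau_m$ the *age* of content $m$ at time $t$.

The popularity profile $\lambda$ is any probability density that vanishes on $(-\infty,0)$. The further regularity conditions of [1] are not needed. We assume $0<\mathbb E[V]<\infty$, as the formula of [1] implicitly does, and write $\phi_V(x)=\mathbb E[e^{xV}]$ for $x\le0$. Derivatives at endpoints are one-sided.

The requests for one content can be generated as follows. Given $V$, draw a Poisson number $N$ with mean $V$, and then draw $N$ independent ages $X_1,\dots,X_N$ with density $\lambda$. Indeed, partition the age axis into finitely many sets of $\lambda$-masses $p_j$. Given $V$, they receive $n_j$ requests respectively, with $\sum_j n_j=n$, with probability

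$$
\frac{e^{-V}V^n}{n!}\; n!\prod_j\frac{p_j^{n_j}}{n_j!}
=\prod_j e^{-Vp_j}\frac{(Vp_j)^{n_j}}{n_j!},
$$

which is the definition of a Poisson process with intensity $V\lambda$. The generating function of $N$ is

$$
G(z)=\mathbb E[z^N]=\mathbb E[e^{V(z-1)}]=\phi_V(z-1),\qquad 0\le z\le1, \tag{1}
$$

and $\mathbb E[N]=\mathbb E[V]$.

### B. Hit probability

For a cache of size $C$, Che's approximation, as applied in [1], consists of two rules:

i) a content is in the cache at time $t$ if and only if it was requested during $[t-T,t)$, where the constant $T$ is the same for all contents;

ii) the value $T=T_C$ is chosen so that the mean number of cached contents tends to $C$ as $t\to\infty$.

A request is a *miss* if its content is not in the cache. A stream of events has *rate* $f$ if its mean number of events in every interval is the integral of $f$ over that interval. The miss probability $1-p_{\rm hit}$ is the limit, as $t\to\infty$, of the miss rate divided by the request rate.

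**Theorem 1** (Ahmed et al. [1]). *For the traffic of Sec. II-A and any $C>0$, the hit probability under Che's approximation is*

$$
p_{\rm hit}=1-\int_0^\infty\lambda(\tau)\,
\frac{\phi_V'\left(-\int_0^{T_C}\lambda(\tau-\theta)\,d\theta\right)}{\mathbb E[V]}\,d\tau, \tag{2}
$$

*where $T_C$ is the unique solution of*

$$
C=\gamma\int_0^\infty\left[1-\phi_V\left(-\int_0^{T_C}\lambda(\tau-\theta)\,d\theta\right)\right]d\tau. \tag{3}
$$

*Proof.* Fix $T$, and let $q(\tau)=\int_0^T\lambda(\tau-\theta)\,d\theta$ be the probability that one $X_i$ falls in the window $[\tau-T,\tau)$. Consider a content with $n$ requests.

- It is absent at age $\tau$ when all $n$ requests avoid the window. This has probability $(1-q(\tau))^n$.
- Given $X_i=\tau$, request $i$ misses when the other $n-1$ avoid the window. Summing over $i$, the misses have rate $n\lambda(\tau)(1-q(\tau))^{n-1}$.

Averaging over $n$, the probability of being cached and the miss rate at age $\tau$ are

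$$
a(\tau)=1-G(1-q(\tau)),\qquad b(\tau)=\lambda(\tau)\,G'(1-q(\tau)), \tag{4}
$$

while the request rate is $\mathbb E[N]\lambda(\tau)$.

At time $t$, the ages of the contents in the catalogue have mean measure $\gamma\,d\tau$ on $[0,t]$. Since expectations add, the mean number of cached contents, the miss rate and the request rate at time $t$ are, respectively,

$$
\gamma\int_0^t a(\tau)\,d\tau,\qquad
\gamma\int_0^t b(\tau)\,d\tau,\qquad
\gamma\,\mathbb E[N]\int_0^t\lambda(\tau)\,d\tau .
$$

Taking $T=T_C$ and letting $t\to\infty$ gives

$$
C=\gamma\int_0^\infty a(\tau)\,d\tau,\qquad
p_{\rm hit}=1-\frac{1}{\mathbb E[N]}\int_0^\infty b(\tau)\,d\tau. \tag{5}
$$

By (1), these are (3) and (2).

Finally, we check that $T_C$ exists and is unique, which [1] takes for granted. The integral $c(T)=\int_0^\infty a(\tau)\,d\tau$ is the mean time that a content spends in the cache, i.e., the mean length of $\bigcup_i(X_i,X_i+T]$. Raising $T$ by $\delta$ adds at most $N\delta$ to this length, and at least $\delta$ if $N\ge1$. Hence $c(0)=0$ and

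$$
\Pr\{N\ge1\}\,\delta\le c(T+\delta)-c(T)\le\mathbb E[N]\,\delta. \tag{6}
$$

So $c$ is continuous, strictly increasing and unbounded, and takes the value $C/\gamma$ exactly once. ∎

Observe that the entry times matter only through their mean measure. If the catalogue has been growing since time $-\infty$, the ages range over $[0,\infty)$ and (5) holds with no limit to take.

The bounds (6) are a weak form of a relation of Denning and Schwartz [9], by which the slope of the mean working-set size is the miss rate. For the present model, see [5, Prop. 5].

### C. Large caches

The same description recovers Corollaries 2 and 3 of [1] without evaluating any integral.

**Corollary 1.** *In the setting of Theorem 1, let $p_{{\rm hit},\infty}=1-(1-\phi_V(-1))/\mathbb E[V]$. Then*

$$
0\le p_{{\rm hit},\infty}-p_{\rm hit}\le\int_{T_C}^\infty\lambda(\tau)\,d\tau,
$$

*and $p_{\rm hit}\to p_{{\rm hit},\infty}$ as $C\to\infty$ with the traffic fixed.*

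*Proof.* The earliest request for a content misses. A later one can miss only if its age exceeds $T_C$. The mean number of misses per content therefore satisfies

$$
0\le\int_0^\infty b(\tau)\,d\tau-\Pr\{N\ge1\}\le\mathbb E[N]\int_{T_C}^\infty\lambda(\tau)\,d\tau .
$$

Divide by $\mathbb E[N]$, and note that $\Pr\{N\ge1\}=1-\phi_V(-1)$ by (1). The limit follows because (6) gives $T_C\ge C/(\gamma\mathbb E[N])$. ∎

### D. Small caches

The small-cache estimate of [1] holds in the following precise form.

**Corollary 2.** *In the setting of Theorem 1, fix $\lambda$ and the law of $V$, with $\int_0^\infty\lambda^2(\tau)\,d\tau<\infty$ and $\mathbb E[V^2]<\infty$. As $C/\gamma\to0$,*

$$
p_{\rm hit}\sim\frac{\mathbb E[V^2]}{\mathbb E[V]^2}\,\frac C\gamma\int_0^\infty\lambda^2(\tau)\,d\tau .
$$

*Proof.* By (6), $T_C\to0$, so $q\to0$ uniformly in $\tau$. By (1), $G'(1)=\mathbb E[V]$ and $G''(1)=\mathbb E[V^2]$. Expanding $G$ and $G'$ to first order at $1$ in (4) and (5) gives

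$$
\frac C\gamma\sim\mathbb E[V]\int_0^\infty q(\tau)\,d\tau=\mathbb E[V]\,T_C,
\qquad
p_{\rm hit}\sim\frac{\mathbb E[V^2]}{\mathbb E[V]}\int_0^\infty\lambda(\tau)q(\tau)\,d\tau .
$$

Since translation is continuous in $L^2$, we have $q/T_C\to\lambda$ in $L^2$, and the claim follows. ∎

## III. Comparison with earlier derivations

Equation (3) is a computation of a mean in every derivation. Table I lists what each one uses to obtain (2).

| Derivation | Route to the hit probability |
|---|---|
| [1, Thm. 1] | Equates the hit and presence probabilities given the age and the volume, then reweights contents by their request rates |
| [4, Sec. 3.4] | Proves that equality by the Slivnyak–Mecke theorem, then reweights in the same way |
| [5, Thm. 3, Prop. 4] | Derives a formula for sums over consecutive gaps, treats the first request separately, then integrates by parts |
| Sec. II-B | Averages $n(1-q)^{n-1}$ over $n$ |

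*Table I. Derivations of (2).*

The shortest rigorous earlier route known to us is that of [4]. Once the material on the accuracy of the approximation is removed, it too takes few lines, but it delegates the essential step to the Slivnyak–Mecke theorem. The usual proof of that theorem [7, Thm. 4.1] starts from the construction of Sec. II-A, singles out one point, and re-sums the Poisson series to show that the remaining points again form a Poisson process. To reach (2), one must then compute a void probability and undo the conditioning on $V$ with the proper weights.

The proof of Sec. II-B reads off the answer as soon as the point is singled out. It never identifies the remaining requests as a Poisson process, and the bias towards popular contents is simply the factor $n$.

The omitted step is not used implicitly either. Suppose that every content receives exactly one request. Then every request misses, although a content of age $\tau$ is cached with probability $q(\tau)$. The hit and presence probabilities now differ, yet (4) and (5) remain correct, with $G(z)=z$. The next section states this generality.

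## IV. Extension to several classes and general request counts

Let each content carry a class $W$, with values in any measurable space. Given $W=w$, it receives $N$ requests, where $N$ has an arbitrary generating function $G_w$. Given also $N$, their ages are i.i.d. with a density $\lambda_w$ that vanishes on $(-\infty,0)$ and is jointly measurable in the class and the age. These data are i.i.d. across contents and independent of the entry times.

**Theorem 2.** *For this traffic, suppose that $0<\mathbb E[N]<\infty$ and $C>0$, and write $q_w(\tau)=\int_0^{T_C}\lambda_w(\tau-\theta)\,d\theta$. Under Che's approximation,*

$$
p_{\rm hit}=1-\frac1{\mathbb E[N]}\int_0^\infty
\mathbb E\big[\lambda_W(\tau)\,G_W'(1-q_W(\tau))\big]\,d\tau,
$$

*where $T_C$ is the unique solution of*

$$
C=\gamma\int_0^\infty\mathbb E\big[1-G_W(1-q_W(\tau))\big]\,d\tau .
$$

*Proof.* The derivation of (4) does not use the law of $N$. It therefore holds given $W=w$, with $G_w$, $\lambda_w$ and $q_w$. Average $a$, $b$ and the request rate over $W$. The averaged request rate integrates to $\mathbb E[N]$, and (5) and (6) follow as before. ∎

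For $K$ classes with Poisson requests and volumes $V_k$, we have $G_k(z)=\phi_{V_k}(z-1)$, so

$$
p_{\rm hit}=1-\frac{\sum_{k}\Pr\{W=k\}\int_0^\infty\lambda_k(\tau)\,\phi_{V_k}'(-q_k(\tau))\,d\tau}
{\sum_k\Pr\{W=k\}\,\mathbb E[V_k]} . \tag{7}
$$

This agrees with [4, Eq. (3.30)]. It also agrees with Theorem 2 of [1] when all classes have the same mean volume.

For unequal means, the expression printed in [1] divides the $k$-th term by $\mathbb E[V_k]$ rather than by the overall mean. It thus weights the classes by their shares of contents rather than of requests, and in general needs to be replaced by (7). For example, take two equally likely classes with constant volumes $1$ and $10$, and let $C\to\infty$. Only first requests miss, so the miss probability tends to $(2-e^{-1}-e^{-10})/11\approx0.148$. Weighting by contents would give about $0.366$.

## V. Conclusions

Under Che's approximation, the occupancy and the miss rate of an LRU cache in the model of [1] are obtained by averaging $(1-q)^n$ and $n(1-q)^{n-1}$ over the number of requests per content. This proves the main theorem of [1] from independence and the additivity of expectations. Once the request ages are known to be i.i.d., the Poisson assumption serves only to rewrite $G(z)$ as $\phi_V(z-1)$.

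## References

Section, equation and statement numbers in [1] and [4]–[6] refer to the arXiv versions.

[1] M. Ahmed, S. Traverso, P. Giaccone, E. Leonardi and S. Niccolini, "Analyzing the performance of LRU caches under non-stationary traffic patterns," arXiv:1301.4909, 2013.

[2] H. Che, Y. Tung and Z. Wang, "Hierarchical Web caching systems: modeling, design and experimental results," *IEEE J. Sel. Areas Commun.*, vol. 20, no. 7, pp. 1305–1314, 2002.

[3] R. Fagin, "Asymptotic miss ratios over independent references," *J. Comput. Syst. Sci.*, vol. 14, no. 2, pp. 222–250, 1977.

[4] E. Leonardi and G. L. Torrisi, "Modeling least recently used caches with shot noise request processes," *SIAM J. Appl. Math.*, vol. 77, no. 2, pp. 361–383, 2017. arXiv:1411.4759.

[5] F. Olmos, C. Graham and A. Simonian, "Cache miss estimation for non-stationary request processes," *Stochastic Systems*, vol. 8, no. 1, pp. 75–90, 2018. arXiv:1511.07392.

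[6] F. Olmos, B. Kauffmann, A. Simonian and Y. Carlinet, "Catalog dynamics: impact of content publishing and perishing on the performance of a LRU cache," arXiv:1403.5479, 2014.

[7] G. Last and M. Penrose, *Lectures on the Poisson Process*. Cambridge University Press, 2018.

[8] D. J. Daley and D. Vere-Jones, *An Introduction to the Theory of Point Processes*, vol. I, 2nd ed. Springer, 2003.

[9] P. J. Denning and S. C. Schwartz, "Properties of the working-set model," *Commun. ACM*, vol. 15, no. 3, pp. 191–198, 1972.
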